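\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Source Conditions Determine the Efficiency Bound\\ for Functionals of Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
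We determine the smallest asymptotic variance at which uniformly valid inference is possible for a linear functional of the solution to a linear inverse problem, in the worst case over function classes with a given critical radius. Root-$n$ inference is known to be possible when either the primal or the dual source exponent exceeds a threshold. We show that the optimal variance jumps as each exponent separately crosses this threshold, and we find its exact value in every phase. If only the dual exponent is large, the classical semiparametric efficiency bound can be unattainable, even under point identification, and the unweighted estimator is then optimal. If both are large, a new estimator can improve on every doubly robust score. If it is not known which one is large, the influence function built from the two minimum norm solutions is the only possible one, up to added noise.
\end{abstract}

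\section{Introduction}

Nonparametric instrumental variable (IV) regression, proximal causal inference and shadow variable models lead to a common problem. We observe $n$ independent copies of a variable $W$ that contains $X$ and $Z$, and we want a confidence interval for
\[
\theta_0=\E[\tilde m(W;h_0)],\qquad \text{where}\quad \T h_0=r_0,\quad \T h=\E[h(X)\mid Z=\cdot\,].
\]
The maps $h\mapsto\tilde m(W;h)$ and $q\mapsto m(W;q)$ are known and linear. Their expectations have Riesz representers $a_0$ and $r_0$, respectively. Alongside this primal equation stands the dual equation $\T^*q_0=a_0$. Either may have many solutions, and $h_0,q_0$ denote those of minimum norm.

\citet{source} measure the well-posedness of the two equations by source exponents $\beta_h$ and $\beta_q$. Suppose that the function classes used for estimation have critical radius $\delta_n=n^{-\alpha}$ with $\alpha\in(1/4,1/2)$, and put
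\[
\beta_*=\frac{1-2\alpha}{4\alpha-1}.
\]
They obtain asymptotic normality when $\max\{\beta_h,\beta_q\}>\beta_*$, under an additional smoothness condition if $\beta_*\ge1$. The procedure need not know which exponent is the large one. They call this source condition double robustness.

This leaves open how short the interval can be. The influence function of their estimator is the centered doubly robust score at $(h_0,q_0)$. All pairs of solutions give the same $\theta_0$, but they give different variances, and the minimum norm pair is generally not the best. Already in an overidentified IV model, $q_0$ corresponds to identity weighting of the moments, whereas efficiency theory calls for optimal weighting \citep{ai2003,ai2012}. Can efficiency be had together with source condition double robustness? If not, what is the best variance that the source conditions allow?

\vspace{.5em}\noindent\textbf{Main contribution.}
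We answer both questions. Write $m(q)=m(W;q)$ and $\tilde m(h)=\tilde m(W;h)$, and add two control variates to the doubly robust score:
\begin{equation}\label{eq:score}
\psi(h,q;u,v)=\tilde m(h)+m(q)-hq+\{m(v)-vh\}+\{\tilde m(u)-uq\}.
\end{equation}
Here $h,u$ are functions of $X$ and $q,v$ are functions of $Z$. Let $V(u,v)=\Var\,\psi(h_0,q_0;u,v)$ and define
\begin{equation}\label{eq:V}
V_\emptyset=V(0,0),\qquad V_h=\inf_{\T^*v=0}V(0,v),\qquad V_q=\inf_{\T u=0}V(u,0),\qquad V_{hq}=\inf_{\T u=0,\ \T^*v=0}V(u,v).
\end{equation}
We prove that the optimal variance of a uniformly valid confidence interval is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & $\beta_q<\beta_*$ & $\beta_q>\beta_*$\\ \hline
$\beta_h<\beta_*$ & $\infty$ & $V_q$\\
$\beta_h>\beta_*$ & $V_h$ & $V_{hq}$
\end{tabular}
\end{center}
The conditions act crosswise. \emph{One may optimize the variance over the solutions of one equation exactly when the other equation is sufficiently well-posed.} This has three consequences.

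\begin{enumerate}
\item \emph{The classical bound can be unattainable although root-$n$ inference is possible.} If $\T$ is injective, the semiparametric efficiency bound is $V_h$, while $V_q=V_\emptyset$. Throughout the open region $\beta_h<\beta_*<\beta_q$ the identity-weighted estimator is therefore optimal, and the Wald interval of any classically efficient estimator with smaller variance has worst-case coverage tending to zero. The ratio $V_\emptyset/V_h$ can be arbitrarily large.

\item \emph{Double robustness forces the minimum norm solutions.} Suppose an asymptotically linear estimator stays root-$n$ consistent whichever exponent is the large one. Then its influence function is that of \citet{source}, up to added noise.

\item \emph{A second source condition improves the variance.} It cannot improve the root-$n$ rate, but it makes $V_{hq}$ attainable. This can be smaller than the variance of the doubly robust score at every pair of solutions.
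\end{enumerate}

The upper bounds (Theorem~\ref{thm:upper}) hold for all function classes and all laws in the model, with $(u,v)$ ranging over the analyst's test classes. The lower bounds (Theorem~\ref{thm:lower}) hold for suitably chosen classes. They apply at any law obtained from a regular law, in the sense of Definition~\ref{def:core}, by adjoining one fixed block of irrelevant variables.

\vspace{.5em}\noindent\textbf{Main techniques.}
For the upper bounds we minimize the empirical variance of \eqref{eq:score} over the $(u,v)$ that the data cannot distinguish from null functions. Selecting $v$ in this way creates a bias of order $\delta_n\|\hat h-h_0\|$. This is controlled by the primal source condition, and no rate for the selected $v$ is needed.

For the lower bounds, consider a violation of size $t=n^{-1/2}$ of an overidentifying restriction $\E[m(v)-vh_0]=0$. We explain it inside the model by adding a term $\epsilon U$ to $h_0$. The regressor $U$ has its own instrument, of strength $\sigma$, and it has covariance of order $t/\epsilon$ with $v$. The primal source condition allows $\epsilon=\sigma^{\beta_h}$, and the dual solution is almost unaffected. The change leaves two traces in the data, of sizes $\epsilon\sigma$ and $t/\epsilon$. Both can be made $o(\delta_n)$ precisely when $\beta_h<\beta_*$, and they can then be hidden by drawing $U$ at random from a large class. The resulting mixtures imitate directions outside the tangent space, and these directions determine the exact constant.

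\section{Related Work}

\noindent\textbf{Efficiency in conditional moment models.}
\citet{ai2012} and \citet{severini} derive efficiency bounds for IV functionals, the latter without identification of $h_0$. \citet{chensantos} connect efficiency gains to local overidentification. In proximal inference, \citet{cui} prove efficiency under surjectivity conditions that make both solutions unique. In that case the four variances in \eqref{eq:V} coincide. \citet{chenxie} show that doubly robust estimators can be inefficient without such conditions.

Closest to this paper, \citet{graham} show that a uniform source condition with any positive exponent gives pathwise differentiability, with a tangent space no larger than the classical one. These tangent space results involve no threshold in the exponent. We show that the corresponding efficiency gains are uniformly available only above one.

\vspace{.5em}\noindent\textbf{Inference with general function classes.}
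\citet{strong}, \citet{source}, \citet{ghassami} and \citet{tan} give sufficient conditions for asymptotic normality. The last of these also selects the regularization from the data. We use the iterated adversarial estimator and the idea of constrained classes from \citet{source}. Testing the primal residual against the dual hypothesis class goes back to \citet{kallus}.

\vspace{.5em}\noindent\textbf{Unattainable information bounds.}
\citet{ritov} show that a finite information bound need not permit root-$n$ estimation. \citet{coda} give a missing data model in which root-$n$ estimation is possible but uniform efficiency is not, because a regression function cannot be estimated uniformly well. Here both $h_0$ and $q_0$ are estimable at polynomial rates in every phase.

Hiding perturbations in a mixture is a standard device for lower bounds on rates \citep{ingster,robins2009}. Taking the worst case over classes of given complexity is as in \citet{gu}. \citet{armstrong} show that assumed local misspecification changes the optimal weights. Our model is correctly specified, and the same effect is produced by ill-posedness.

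\section{Problem Statement and Preliminaries}

Fix $\alpha\in(1/4,1/2)$, $\delta_n=n^{-\alpha}$ and a constant $B\geq1$. The analyst has classes $\cH,\cG$ of functions of $X$ and classes $\cQ,\cF$ of functions of $Z$. Each contains $0$ and may depend on $n$. The Tikhonov iterates of $h_0$ are
\[
h^{(s)}_\lambda=h_0-\lambda^s(\T^*\T+\lambda)^{-s}h_0 ,
\]
and $q^{(s)}_\lambda$ is defined in the same way from $q_0$ and $\T\T^*$. Let $s_0=\lceil\beta_*\rceil$, and let $\Lambda_n$ be the set of powers of $2$ in $[1/n,1]$. For $\beta_h,\beta_q>0$, the model $\cM_n(\beta_h,\beta_q)$ consists of all laws that satisfy the following four assumptions. Unmarked norms are $L_2$ norms.

\begin{assumption}[Boundedness]\label{a:bound}
The functions in the four classes, and their images under $m$ or $\tilde m$, are bounded by $B$. Also $\|m(q)\|\le B\|q\|$ and $\|\tilde m(h)\|\le B\|h\|$ for all square integrable $q$ and $h$.
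\end{assumption}

\begin{assumption}[Source conditions]\label{a:source}
Both equations have solutions, and $h_0=(\T^*\T)^{\beta_h/2}w_0$ and $q_0=(\T\T^*)^{\beta_q/2}\tilde w_0$ with $\|w_0\|,\|\tilde w_0\|\le B$.
\end{assumption}

\begin{assumption}[Realizability and closedness]\label{a:real}
We have $h_0\in\cH$, $\T(h_0-\cH)\subseteq\cF$, and $h^{(s)}_\lambda\in\cH$ for $\lambda\in\Lambda_n$ and $1\le s\le s_0$. If $\alpha\le1/3$, these iterates also satisfy $\|\T(h_0-h^{(s)}_\lambda)\|_\infty\le B\sqrt\lambda$. The same holds for $(q_0,\T^*,\cQ,\cG)$.
\end{assumption}

Let $\cD_X$ be the set of differences of two elements of $\cH\cup\cG$, and define $\cD_Z$ likewise from $\cQ\cup\cF$. Let $\cD$ consist of $\tilde m(\cD_X)$, $m(\cD_Z)$ and all products of two elements of $\cD_X\cup\cD_Z$.

\begin{assumption}[Critical radius]\label{a:crit}
With independent uniform signs $e_i$ and $\operatorname{star}(\cD)=\{cf:c\in[0,1],f\in\cD\}$,
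\[
\E\sup_{f\in\operatorname{star}(\cD),\ \|f\|\le\delta_n}\Big|\frac1n\sum_{i=1}^ne_if(W_i)\Big|\le\delta_n^2 .
\]
\end{assumption}

These are uniform versions of the assumptions of \citet{source}, with a slightly larger class in Assumption~\ref{a:crit} and without convexity. The supremum norm bound, used only when $\beta_*\ge1$, corresponds to their case of smooth function spaces.

\begin{definition}
Fix $\gamma\in(0,1/2)$ and let $z$ be the $1-\gamma/2$ quantile of $N(0,1)$. Intervals $C_n$ are \emph{honest} over models $\cM_n$ if $\liminf_n\inf_{P\in\cM_n}P(\theta(P)\in C_n)\ge1-\gamma$, where $\theta(P)$ is the value of $\theta_0$ under $P$. They \emph{attain} a number $V$ at $P$ if their length is at most $2z\sqrt{(V+o_P(1))/n}$.
\end{definition}

In both examples below, $m(q)=Yq(Z)$ and $\tilde m(h)=Ah(X)$ for observed variables $Y$ and $A$. Let $\varsigma$ be a positive nonconstant function on $\{-1,1\}$. Write $\mu_+$ and $\mu_-$ for the arithmetic and harmonic means of its two squared values.

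\begin{example}[Identified and overidentified]\label{ex:one}
Let $X$ be constant and let $Z,e_1,e_2$ be independent uniform signs. Put $Y=\varsigma(Z)e_1$ and $A=1+e_2$. Then $h_0=0$, $q_0=1$, $V_\emptyset=V_q=\mu_+$ and $V_h=V_{hq}=\mu_-$.
\end{example}

\begin{example}[Neither solution unique]\label{ex:two}
Let $X,Z,e_1,e_2$ be independent uniform signs. Put $Y=1+\varsigma(Z)e_1$ and $A=1+\varsigma(X)e_2$. Then $h_0=q_0=1$ and
\[
V_\emptyset=2\mu_+,\qquad V_h=V_q=\mu_++\mu_-,\qquad V_{hq}=2\mu_-.
\]
The doubly robust score at any solutions $(1+u,1+v)$ has variance $V(u,v)+\|u\|^2\|v\|^2$, which exceeds $V_{hq}$.
\end{example}

\noindent\textbf{Notation and preliminary definitions.}
We index the variances \eqref{eq:V} by subsets $j\subseteq\{h,q\}$. The \emph{type} $j^*$ of $\cM_n(\beta_h,\beta_q)$ is the set of sides whose exponent exceeds $\beta_*$. We write $V_{j,n}$ for $V_j$ with the infimum further restricted to $u\in\cG$ and $v\in\cF$, and we put $\psi_0=\psi(h_0,q_0;0,0)-\theta_0$. Suprema and optimizers are assumed measurable, and optima attained. The primal and dual equations give $\E\, m(q)=\E[h_0q]$ and $\E\,\tilde m(h)=\E[hq_0]$. Hence, for all arguments,
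\begin{equation}\label{eq:bias}
\E\,\psi(h,q;u,v)-\theta_0=-\ip{\T(h-h_0)}{q-q_0}-\ip{\T(h-h_0)}{v}-\ip{\T u}{q-q_0}.
\end{equation}

\section{Variance Minimizing Adversarial Estimator}

We train on the first $N=\lceil n/\log n\rceil$ observations, with empirical mean $\E_N$ and empirical norm $\|\cdot\|_N$. Let $\tau=\delta_n\log^3n$, and let $\lambda$ be the power of $2$ in $[n\tau^4,2n\tau^4)$. It lies in $\Lambda_n$ for large $n$. Given $j\subseteq\{h,q\}$, the estimator has four steps.

\begin{enumerate}
\item Starting from $\check h^{(0)}=0$, compute for $s=1,\dots,s_0$
\[
\check h^{(s)}\in\arg\min_{h\in\cH}\max_{f\in\cF}\E_N\big[2\{m(f)-hf\}-f^2+\lambda(h-\check h^{(s-1)})^2\big].
\]
\item Form the sets
\begin{align*}
\widehat\cH&=\{h\in\cH:\ |\E_N[m(d)-hd]|\le\tau(\|d\|_N+\tau)\ \text{ for all }d\in\cQ-\cQ\},\\
\widehat\cF&=\{v\in\cF:\ |\E_N[vd]|\le\tau(\|d\|_N+\tau)\ \text{ for all }d\in\cH-\cH\}.
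\end{align*}
Let $\hat h$ be a point of $\widehat\cH$ nearest to $\check h^{(s_0)}$ in $\|\cdot\|_N$, or $0$ if the set is empty. Define $\hat q$ and $\widehat\cG$ by exchanging the primal and dual roles in Steps 1 and 2.
\item Let $(\hat u,\hat v)$ minimize the training variance of $\psi(\hat h,\hat q;u,v)$ over $\widehat\cG\times\widehat\cF$, subject to
\[
v=0\ \text{ if }h\notin j,\qquad u=0\ \text{ if }q\notin j.
\]
\item Let $\hat\theta_j$ and $\hat V_j$ be the mean and variance of $\psi(\hat h,\hat q;\hat u,\hat v)$ over the other $n-N$ observations. Report
\[
\widehat C_j=\hat\theta_j\pm z\,\big\{\hat V_j^{1/2}+(\log n)^{-1/2}\big\}/\sqrt{n-N}.
\]
\end{enumerate}

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose that $\cM_n(\beta_h,\beta_q)$ has type $j^*\ne\emptyset$, and let $j\subseteq j^*$. For every $B$ and every sequence of classes, $\widehat C_j$ is honest over $\cM_n(\beta_h,\beta_q)$. Uniformly over this model,
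\[
\sqrt n\,(\hat\theta_j-\theta_0)=O_p(1),\qquad \hat V_j\le V_{j,n}+o_p(1),\qquad
\sqrt n\,(\hat\theta_\emptyset-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1).
\]
\end{theorem}

Thus $\widehat C_j$ attains $V_j$ at every law in the model for which $V_{j,n}\to V_j$. No rate is needed for this convergence, and honesty does not depend on it. The tuning uses $\delta_n$ but not the exponents. In particular, $\widehat C_\emptyset$ is source condition double robust.

\section{Sharp Efficiency Bounds}

For the lower bounds we take $m(q)=Yq(Z)$ and $\tilde m(h)=Ah(X)$. Then $h_0$ is the IV regression of $Y$, and $\theta_0=\E[Ah_0(X)]$.

\begin{definition}[Regular core]\label{def:core}
A law $P^\circ$ of $W^\circ=(X^\circ,Z^\circ,Y,A)$ is a \emph{regular core} if:
\begin{enumerate}
\item[(i)] $Y$ and $A$ are bounded, and their conditional covariance matrix given $(X^\circ,Z^\circ)$ has eigenvalues bounded away from zero;
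\item[(ii)] the law of $(X^\circ,Z^\circ)$ has a density with respect to the product of its marginals that is bounded above and away from zero;
\item[(iii)] both equations have solutions, and the source conditions hold for every exponent, each with some finite norm;
\item[(iv)] bounded functions are dense in $\ker\T$ and in $\ker\T^*$.
\end{enumerate}
\end{definition}

The operator may have finite or infinite rank. Conditions (ii)--(iv) hold for every finitely valued $(X^\circ,Z^\circ)$ with positive cell probabilities and solvable equations. Examples~\ref{ex:one} and~\ref{ex:two} are regular cores.

A lower bound in terms of $\delta_n$ needs a sample space that can carry classes of that complexity, so we adjoin irrelevant variables. Let $S$ be uniform on $[0,1]$. For $l\ge1$ let $(U_l,J_l)$ be a pair of uniform signs with $\E[U_lJ_l]=2^{-l}$. Take $S$, the pairs and $W^\circ$ to be mutually independent, and set
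\[
X=(X^\circ,S,U_1,U_2,\dots),\qquad Z=(Z^\circ,S,J_1,J_2,\dots).
\]
Call the resulting law $P^\star$. It does not depend on $n$, $\alpha$ or the exponents.

The law $P^\star$ has the same $h_0,q_0,\theta_0$ as its core. Its operator is the tensor product of the core operator with an injective one, so it is injective whenever the core operator is. It also has the same variances $V_j$. Indeed, null functions of the core remain null functions. Conversely, conditioning $\psi(h_0,q_0;u,v)$ on $W^\circ$ replaces null functions $u,v$ by null functions of the core and cannot increase the variance.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix a regular core, positive exponents $\beta_h,\beta_q\ne\beta_*$ and $\kappa>0$. There are a constant $B$ and a sequence of classes such that, for large $n$,
\[
P^\star\in\cM_n(\beta_h,\beta_q)\cap\cM_n(\beta_q,\beta_h),\qquad V_{j,n}(P^\star)\le V_j(P^\star)+\kappa\quad\text{for all }j,
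\]
and the following hold. Here $j^*$ is the type of $\cM_n(\beta_h,\beta_q)$.
\begin{enumerate}
\item[(a)] Let $j^*\ne\emptyset$. If intervals are honest over $\cM_n(\beta_h,\beta_q)$ and attain $V$ at $P^\star$, then $V\ge V_{j^*}(P^\star)$.
\item[(b)] Let $j^*=\emptyset$. No intervals that are honest over $\cM_n(\beta_h,\beta_q)$ attain a finite $V$ at $P^\star$.
\item[(c)] Let exactly one exponent exceed $\beta_*$. Suppose that $\sqrt n(\hat\theta-\theta(P))=O_P(1)$ uniformly over $\cM_n(\beta_h,\beta_q)\cup\cM_n(\beta_q,\beta_h)$, and that $\hat\theta$ is asymptotically linear at $P^\star$ with influence function $\phi\in L_2(P^\star)$. Then
\[
\E[\phi\mid W^\circ]=\psi_0,\qquad\text{and hence}\qquad \Var\,\phi=V_\emptyset+\|\phi-\psi_0\|^2 .
\]
\end{enumerate}
If every exponent below $\beta_*$ is also below $(1-2\alpha)/(4\alpha)$, the classes can be taken to be convex subsets of linear spaces of dimension $o(n\delta_n^2)$.
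\end{theorem}

In the model of part (a), Theorem~\ref{thm:upper} gives honest intervals that attain $V_{j^*}+\kappa$ at $P^\star$. As $\kappa$ is arbitrary, this establishes the table in the introduction. In the setting of part (c), $\hat\theta_\emptyset$ has $\phi=\psi_0$.

\begin{corollary}[Optimal weighting fails under point identification]\label{cor:id}
Let the core operator be injective, let $\beta_h<\beta_*<\beta_q$, and take the model $\cM_n=\cM_n(\beta_h,\beta_q)$ of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] The smallest variance attained at $P^\star$ by honest intervals is exactly $V_\emptyset$.
\item[(b)] Let $\hat\theta$ be asymptotically linear at $P^\star$ with variance less than $V_\emptyset$. If intervals centered at $\hat\theta$ attain a finite variance at $P^\star$, their worst-case coverage over $\cM_n$ tends to zero.
\item[(c)] A test with asymptotic size at most $\gamma$ over $\cM_n$ has asymptotic power at most $\gamma$ against $(1+g/\sqrt n)P^\star$, for every bounded mean-zero function $g$ of $W^\circ$.
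\end{enumerate}
\end{corollary}

\noindent\textbf{Comparison with \citet{ai2012} and \citet{chensantos}.}
In the identified IV model, the orthogonal complement of the classical tangent space consists of the functions $v(Z)(Y-h_0(X))$ with $\T^*v=0$. The classical bound is therefore $V_h$, and a nonzero $v$ yields a specification test with local power. Theorem~\ref{thm:upper} recovers this bound uniformly when $\beta_h>\beta_*$. Corollary~\ref{cor:id} shows that the efficiency gain and the local power can both disappear when $\beta_h<\beta_*$, however large $\beta_q$ is. By Example~\ref{ex:one}, the loss in variance can be any finite factor.

\vspace{.5em}\noindent\textbf{Comparison with \citet{source}.}
There, not knowing the better-posed side has no effect on the required critical radius when the larger exponent is at most one or the classes are smooth. Theorem~\ref{thm:lower} shows that it does affect the variance. For asymptotically linear estimators the cost is exactly $V_\emptyset-V_h$ or $V_\emptyset-V_q$, and their influence function is optimal among those that are source condition double robust. This conclusion holds for convex classes when the weaker exponent is small, which is the case their result is designed to cover.

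\vspace{.5em}\noindent\textbf{Scope.}
We do not treat exponents equal to $\beta_*$. For exponents between $(1-2\alpha)/(4\alpha)$ and $\beta_*$ our hard classes are not convex, so we do not locate the transition for convex classes alone. Particular classes or laws may permit better inference than the worst case.

\appendix

\section{Preliminary Lemmas}

In this appendix and the next, $n$ is large, and constants in $\lesssim$ depend only on $B,\alpha,\beta_h,\beta_q$. Put $\eta=\tau/\log n=\delta_n\log^2n$.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-2/\log n$,
\begin{equation}\label{eq:conc}
|(\E_N-\E)f|\le\eta(\|f\|+\eta)\qquad\text{for all }f\in\cD.
\end{equation}
On this event, $\|d\|\lesssim\|d\|_N+\eta$ and $\|d\|_N\lesssim\|d\|+\eta$ for all $d\in\cD_X\cup\cD_Z$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the expected supremum of an unnormalized Rademacher sum increases with the number of terms. Symmetrization and Assumption~\ref{a:crit} then give
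\[
\E\sup_{f\in\operatorname{star}(\cD),\ \|f\|\le\delta_n}|(\E_N-\E)f|\le2(n/N)\delta_n^2\le2\delta_n^2\log n .
\]
By Markov's inequality, the supremum is at most $\delta_n\eta$ with the stated probability. Rescaling any $f$ with $\|f\|>\delta_n$ to have norm $\delta_n$ gives \eqref{eq:conc}. Taking $f=d^2$ gives $|\|d\|_N^2-\|d\|^2|\le\eta(2B\|d\|+\eta)$, which implies the last claim.
\end{proof}

\begin{lemma}[Nuisance estimates]\label{lem:nuis}
On the event \eqref{eq:conc}, the following statements and their dual counterparts hold.
\begin{enumerate}
\item[(a)] $h_0\in\widehat\cH$ and $\cF\cap\ker\T^*\subseteq\widehat\cF$.
\item[(b)] $|\ip{\T(h-h_0)}{d}|\lesssim\tau(\|d\|+\tau)$ for $h\in\widehat\cH$ and $d\in\cQ-\cQ$. Also $|\ip{\T d}{v}|\lesssim\tau(\|d\|+\tau)$ for $v\in\widehat\cF$ and $d\in\cH-\cH$.
\item[(c)] $\|\hat h-h_0\|\lesssim n^{-c}$ for some $c>0$. If $\beta_h>\beta_*$, then $\sqrt n\,\tau\|\hat h-h_0\|\lesssim1/\log n$.
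\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc} and Assumption~\ref{a:bound}, the empirical moments that define $\widehat\cH$ and $\widehat\cF$ are within $O(\eta(\|d\|+\eta))$ of $\ip{\T(h_0-h)}{d}$ and $\ip{\T d}{v}$. Since $\eta=o(\tau)$, the comparison of norms in Lemma~\ref{lem:conc} gives (a) and (b).

For (c), write $h^{(s)}=h^{(s)}_\lambda$, $f^{(s)}=\T(h_0-h^{(s)})\in\cF$ and $\Delta_s=\check h^{(s)}-h^{(s)}$, so that $\Delta_0=0$. The definition of the iterates gives $\T^*f^{(s)}=\lambda(h^{(s)}-h^{(s-1)})$. We have $\|\T\|\le1$, and $x^a\{\lambda/(x+\lambda)\}^s\le\lambda^{\min(a,s)}$ for $x\in[0,1]$. Hence, for $s\geq1$,
\begin{equation}\label{eq:regbias}
\|h^{(s)}-h_0\|\le B\lambda^{\min(\beta_h,2s)/2},\qquad \|f^{(s)}\|\le B\lambda^{\{1+\min(\beta_h,1)\}/2}.
\end{equation}

Let $\ell(h,f)$ be the integrand in Step 1 at iteration $s$. Let $f'$ maximize $\E_N\ell(h^{(s)},\cdot)$ over $\cF$, and put $d=f'-f^{(s)}$. The function $\Gamma=\ell(\check h^{(s)},f^{(s)})-\ell(h^{(s)},f')$ has $\E_N\Gamma\le0$ by the definition of $\check h^{(s)}$. Expanding it gives
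\begin{align*}
\Gamma&=-2m(d)+2h^{(s)}d+d\,(f'+f^{(s)})-2\Delta_sf^{(s)}+\lambda\Delta_s(\check h^{(s)}+h^{(s)}-2\check h^{(s-1)}),\\
\E\,\Gamma&=\|d\|^2+\lambda\|\Delta_s\|^2-2\lambda\ip{\Delta_s}{\Delta_{s-1}}.
\end{align*}
Applying \eqref{eq:conc} term by term yields $\E\,\Gamma\lesssim\eta(\|d\|+\|\Delta_sf^{(s)}\|+\lambda\|\Delta_s\|+\eta)$. By the AM-GM inequality,
\begin{equation}\label{eq:rec}
\lambda\|\Delta_s\|^2\lesssim\lambda\|\Delta_{s-1}\|^2+\eta\|\Delta_sf^{(s)}\|+\eta^2 .
\end{equation}
Since $h_0\in\widehat\cH$, the projection in Step 2 satisfies
\begin{equation}\label{eq:proj}
\|\hat h-h_0\|\lesssim\|\Delta_{s_0}\|+\|h^{(s_0)}-h_0\|+\eta .
\end{equation}

For any $\beta_h>0$ we have $\|\Delta_sf^{(s)}\|\le2B\|f^{(s)}\|\lesssim\sqrt\lambda$. Thus \eqref{eq:rec} gives $\|\Delta_{s_0}\|^2\lesssim\eta/\sqrt\lambda+\eta^2/\lambda$. Both $\lambda$ and $\eta/\sqrt\lambda\le1/(\sqrt n\,\tau)$ tend to zero polynomially, which proves the first part of (c).

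Now let $\beta_h>\beta_*$. Up to logarithmic factors, $\lambda^{(1+\beta_*)/2}$ equals $\delta_n$ and $\sqrt n\,\tau\lambda^{\beta_*/2}$ equals $1$. If $\alpha>1/3$, then $\min(\beta_h,1)>\beta_*$, so \eqref{eq:regbias} gives $\|\Delta_sf^{(s)}\|\lesssim\eta$. If $\alpha\le1/3$, Assumption~\ref{a:real} gives $\|\Delta_sf^{(s)}\|\le B\sqrt\lambda\|\Delta_s\|$. In both cases \eqref{eq:rec} yields $\|\Delta_{s_0}\|\lesssim\eta/\sqrt\lambda$, and
\[
\sqrt n\,\tau\eta/\sqrt\lambda\le\eta/\tau=1/\log n .
\]
After multiplication by $\sqrt n\,\tau$, the other two terms of \eqref{eq:proj} tend to zero polynomially, because $\min(\beta_h,2s_0)>\beta_*$ and $\alpha>1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Write $\hat\psi=\psi(\hat h,\hat q;\hat u,\hat v)$. Population moments of $\hat\psi$ are taken with the training sample held fixed.

\vspace{.5em}\noindent\textbf{Bias.}
Work on the event \eqref{eq:conc}. By Lemma~\ref{lem:nuis}(b) and its dual, the three terms of \eqref{eq:bias} are bounded, up to constants and an additive $\tau^2$, by
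\[
\tau\min\{\|\hat h-h_0\|,\|\hat q-q_0\|\},\qquad \tau\|\hat h-h_0\|,\qquad \tau\|\hat q-q_0\|.
\]
The second term is present only if $h\in j$, and the third only if $q\in j$. Since $j\subseteq j^*\neq\emptyset$, Lemma~\ref{lem:nuis}(c) gives
\begin{equation}\label{eq:smallbias}
\sqrt n\,|\E\hat\psi-\theta_0|\lesssim1/\log n .
\end{equation}

\noindent\textbf{Variance.}
The class $\cD$ is uniformly bounded. Rescaling in Assumption~\ref{a:crit}, as in Lemma~\ref{lem:conc}, shows that its global Rademacher complexity at sample size $N$ is $O(\delta_n\log n)$. Each score \eqref{eq:score} with arguments in the four classes is a sum of seven elements of $\pm\cD$. By symmetrization and contraction, the training means of these scores and of their squares converge uniformly to their expectations. So do the training variances.

By Lemma~\ref{lem:nuis}(a), every pair in the infimum defining $V_{j,n}$ is feasible in Step 3. By Lemma~\ref{lem:nuis}(c) and Assumption~\ref{a:bound}, $\|\psi(\hat h,\hat q;u,v)-\psi(h_0,q_0;u,v)\|\to0$ uniformly over $\cG\times\cF$. Hence $\Var\,\hat\psi\le V_{j,n}+o_p(1)$. Since $\hat\psi$ is bounded, $\hat V_j=\Var\,\hat\psi+O_p(n^{-1/2})$.

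\vspace{.5em}\noindent\textbf{Coverage.}
Put $\nu^2=\Var\,\hat\psi$ and $G_n=\sqrt{n-N}(\hat\theta_j-\E\hat\psi)$. We have $|\hat V_j^{1/2}-\nu|=O_p(n^{-1/4})$. By \eqref{eq:smallbias}, outside an event of vanishing probability the interval covers $\theta_0$ whenever
\[
|G_n|\le z\nu+\tfrac z2(\log n)^{-1/2}.
\]
If $\nu\ge n^{-1/4}$, the Berry--Esseen theorem for bounded variables gives this event conditional probability at least $1-\gamma-O(n^{-1/4})$. If $\nu<n^{-1/4}$, Chebyshev's inequality gives it conditional probability $1-o(1)$. This proves honesty. The bound $\sqrt n(\hat\theta_j-\theta_0)=O_p(1)$ follows from \eqref{eq:smallbias} and $\nu\lesssim1$.

Finally, for $j=\emptyset$ we have $\|\hat\psi-\theta_0-\psi_0\|=o_p(1)$. Chebyshev's inequality, \eqref{eq:smallbias} and $N=o(n)$ give the linear expansion. All bounds used are uniform over the model. \qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:id}}

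In the space of mean-zero square integrable functions of $W^\circ$, define from the core operator
\[
\mathcal A=\{v(Z^\circ)(Y-h_0):\T^*v=0\},\qquad \mathcal B=\{u(X^\circ)(A-q_0):\T u=0\}.
\]
Put $\cS_h=\mathcal A^\perp$, $\cS_q=\mathcal B^\perp$ and $\cS_{hq}=\cS_h\cap\cS_q$. By \eqref{eq:V}, for $j\neq\emptyset$, $V_j$ is the squared norm of the projection of $\psi_0$ onto $\cS_j$.

From now on $t=n^{-1/2}$ and $\theta_0=\theta(P^\star)$. For bounded mean-zero $g$ put $R_g=(1+tg)P^\star$. For a finite set $\Pi$ of laws, let $\overline\Pi$ be the average of $P^{\otimes n}$ over $P\in\Pi$. The following proposition is proved in Appendix~\ref{app:embed}.

\begin{proposition}[Mixtures that imitate local alternatives]\label{prop:embed}
There are $B$ and classes with the membership, approximation and convexity properties stated in Theorem~\ref{thm:lower} such that the following holds. Let $\cM_n$ be either $\cM_n(\beta_h,\beta_q)$ or $\cM_n(\beta_q,\beta_h)$, and let $j$ be its type.
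\begin{enumerate}
\item[(a)] If $j\ne\emptyset$, bounded functions are dense in $\cS_j$. For each bounded $g\in\cS_j$ there are finite sets $\Pi_n\subseteq\cM_n$, on which $\theta$ takes a single value $\theta_n$, with
\[
\mathrm{TV}(\overline\Pi_n,R_g^{\otimes n})\to0,\qquad \sqrt n(\theta_n-\theta_0)\to\E[\psi_0g].
\]
\item[(b)] If $j=\emptyset$, there are such sets with $\mathrm{TV}(\overline\Pi_n,(P^\star)^{\otimes n})\to0$ and $\sqrt n(\theta_n-\theta_0)\to\infty$.
\end{enumerate}
\end{proposition}

We use the following case of the local asymptotic minimax theorem \citep[Theorem 8.11]{vdv}. Let $(P_\vartheta)$ be a one-parameter family that is differentiable in quadratic mean at $0$, with Fisher information $I>0$. For any estimators $\hat\mu_n$, any real $a$ and any $c>0$,
\begin{equation}\label{eq:lam}
\sup_{K\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{x\in K}P_{x/\sqrt n}^{\otimes n}\big(|\sqrt n\,\hat\mu_n-ax|>c\big)\ \ge\ \Pr\big(|N(0,a^2/I)|>c\big).
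\end{equation}

\noindent\textbf{Theorem~\ref{thm:lower}(a).}
Let $\hat\theta$ be the midpoint of the interval, defined arbitrarily if the interval is empty or unbounded. Fix a bounded nonzero $g\in\cS_{j^*}$, a real $x$, and numbers $c>c'>z\sqrt V$. Under $P^\star$ the half-length is at most $c'/\sqrt n$ with probability tending to one. By contiguity the same is true under $R_{xg}^{\otimes n}$.

Apply Proposition~\ref{prop:embed}(a) to $xg$. Honesty implies that the interval contains $\theta_n$ with probability at least $1-\gamma-o(1)$ under $\overline\Pi_n$, and hence under $R_{xg}^{\otimes n}$. Therefore
\[
\limsup_nR_{xg}^{\otimes n}\big(|\sqrt n(\hat\theta-\theta_0)-x\E[\psi_0g]|>c\big)\le\gamma\qquad\text{for every }x.
\]
Use \eqref{eq:lam} for the family $(1+\vartheta g)P^\star$, whose information is $\|g\|^2$. Letting $c\downarrow z\sqrt V$ gives $V\ge\E[\psi_0g]^2/\|g\|^2$. The supremum of the right side over bounded $g\in\cS_{j^*}$ is $V_{j^*}$.

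\vspace{.5em}\noindent\textbf{Theorem~\ref{thm:lower}(b).}
By Proposition~\ref{prop:embed}(b), under $P^\star$ an honest interval contains both $\theta_0$ and $\theta_n$ with probability at least $1-2\gamma-o(1)$. Its length is therefore not $O_p(n^{-1/2})$.

\vspace{.5em}\noindent\textbf{Theorem~\ref{thm:lower}(c).}
The two models have types $\{h\}$ and $\{q\}$. Fix a bounded $g\in\cS_h\cup\cS_q$ and a real $x$. By Le Cam's third lemma, $\sqrt n(\hat\theta-\theta_0)$ converges in law to $N(x\E[\phi g],\|\phi\|^2)$ under $R_{xg}^{\otimes n}$. Under the mixture given by Proposition~\ref{prop:embed}(a) for $xg$, it follows that
\begin{equation}\label{eq:shift}
\sqrt n(\hat\theta-\theta_n)\rightsquigarrow N\big(x\E[(\phi-\psi_0)g],\ \|\phi\|^2\big).
\end{equation}
Since $x$ is arbitrary, uniform tightness forces $\E[(\phi-\psi_0)g]=0$. Hence $\E[\phi\mid W^\circ]-\psi_0$ lies in the closures of both $\mathcal A$ and $\mathcal B$. By Definition~\ref{def:core}(i),
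\[
\|v(Y-h_0)-u(A-q_0)\|^2\ge c_0(\|v\|^2+\|u\|^2)
\]
for some $c_0>0$. So the two closures meet only at $0$, which proves (c). \qed

\vspace{.5em}\noindent\textbf{Corollary~\ref{cor:id}.}
Injectivity gives $\mathcal B=\{0\}$. Thus $V_q=V_\emptyset$, and $\cS_q$ contains all mean-zero square integrable functions of $W^\circ$. Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a), and part (c) from Proposition~\ref{prop:embed}(a).

In part (b), $\Var\,\phi<V_\emptyset$ implies $\E[\phi\mid W^\circ]\ne\psi_0$. So $\E[(\phi-\psi_0)g]\ne0$ for some bounded $g\in\cS_q$, and \eqref{eq:shift} holds for this $g$. By contiguity, under each of these mixtures the half-length is at most $c/\sqrt n$ with probability tending to one, where $c$ does not depend on $x$. The limit superior of the worst-case coverage is thus at most the mass that the normal law in \eqref{eq:shift} gives to $[-c,c]$. Let $x\to\infty$. \qed

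\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

We give the construction for $j=\{q\}$ and indicate the changes for $j=\{h,q\}$ and $j=\emptyset$. The case $j=\{h\}$ follows by exchanging $(X,A,h)$ with $(Z,Y,q)$. In Steps 1--3 we work with the core and at most one pair of signs, and we drop the superscript on $X^\circ$ and $Z^\circ$. For functions, $O(\cdot)$ and $o(\cdot)$ refer to the supremum norm, for a fixed direction $g$.

\vspace{.5em}\noindent\textbf{Step 1: a dense set of directions.}
Fix an integer $k\ge\max(\beta_h,\beta_q)/2$. By Definition~\ref{def:core}(ii), $\T$ and $\T^*$ map $L_2$ boundedly into $L_\infty$. By (iii), used with exponent $2k+2$, we can write
\[
h_0=(\T^*\T)^kw,\qquad q_0=(\T\T^*)^k\tilde w,
\]
where $w$ and $\tilde w$ are bounded and lie in the ranges of $\T^*$ and $\T$.

For bounded mean-zero $g$, let $P_t=(1+tg)P^\circ$. Denote its expectation, inner product and operator by $\E_t$, $\ip{\cdot}{\cdot}_t$ and $\T_t$, and put $r_t=\E_t[Y\mid Z]$ and $a_t=\E_t[A\mid X]$. For bounded $\varphi$,
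\[
\E_t[\varphi\mid Z]=\E[\varphi\mid Z]+t\operatorname{Cov}(g,\varphi\mid Z)+O(t^2\|\varphi\|_\infty),
\]
and likewise given $X$. For bounded functions $w'(X)$ and $\tilde w'(Z)$, define
\[
h_t=(\T_t^*\T_t)^k(w+tw'),\qquad q_t=(\T_t\T_t^*)^k(\tilde w+t\tilde w').
\]
Then $h_t=h_0+t\dot h+O(t^2)$. Here $\dot h$ equals $(\T^*\T)^kw'$ plus a bounded function that does not depend on $w'$ and depends on $g$ only through $\E[g\mid X,Z]$. The same holds for $q_t$. Consequently
\begin{equation}\label{eq:defect}
\begin{aligned}
r_t-\T_th_t&=tv+O(t^2),& v&=\E[g(Y-h_0)\mid Z]-\T\dot h,\\
a_t-\T_t^*q_t&=tu+O(t^2),& u&=\E[g(A-q_0)\mid X]-\T^*\dot q.
\end{aligned}
\end{equation}
Call $g$ \emph{admissible} if $w'$ and $\tilde w'$ can be chosen so that $u=0$ and $\T^*v=0$. For $j=\{h,q\}$ require $u=v=0$ instead. Admissible directions lie in $\cS_j$, because $\T^*\dot q\perp\ker\T$ and $\T\dot h\perp\ker\T^*$.

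We claim that they are dense in $\cS_j$. Let $\Sigma(X,Z)$ be the conditional covariance matrix of $(Y,A)$, and define the bounded variables
\[
(\zeta_Y,\zeta_A)^\top=\Sigma(X,Z)^{-1}\big(Y-\E[Y\mid X,Z],\ A-\E[A\mid X,Z]\big)^\top.
\]
Given $(X,Z)$, they have mean zero, and their covariance matrix with $(Y,A)$ is the identity.

Given an element of $\cS_j$, take a bounded mean-zero $g$ within $\varepsilon$ of it in $L_2$. The projection of $u$ onto $\ker\T$ does not depend on $\tilde w'$ and has norm at most $C\varepsilon$. As $\tilde w'$ ranges over bounded functions, $\T^*(\T\T^*)^k\tilde w'$ is dense in $(\ker\T)^\perp$. So we can arrange $\|u\|\le2C\varepsilon$. In the same way, using (iv), we can arrange $\|v-v'\|\le2C\varepsilon$ for some bounded $v'\in\ker\T^*$, with $v'=0$ if $j=\{h,q\}$. Now replace $g$ by
\[
g-\zeta_Y(v-v')-\zeta_Au .
\]
This leaves $\E[g\mid X,Z]$ unchanged, turns $(u,v)$ into $(0,v')$, and moves $g$ by at most a constant times $\varepsilon$ in $L_2$. The claim follows.

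\vspace{.5em}\noindent\textbf{Step 2: an exactly solvable law.}
Fix an admissible $g$, and let $\beta<\beta_*$ be the primal exponent. Choose $l$ so that
\[
\sigma=2^{-l}\asymp t^{1/(1+2\beta)},\qquad\text{and put}\qquad\epsilon=\sigma^\beta,\qquad\rho=\epsilon\sigma .
\]
Then $t/\epsilon\asymp\rho$, $\rho=o(\sigma)$ and $\rho^2\asymp t\sigma=o(t)$. Define
\[
b=(t/\epsilon)(v-\E_tv),\qquad c=-\T_t^*b/\sigma .
\]
Both have $P_t$-mean zero. Since $\T^*v=0$, we have $\T_t^*v=O(t)$ and $\E_tv=O(t)$. Hence $b=O(\rho)$ and $c=O(t\rho/\sigma)=o(t)$.

Let $\omega$ be the density of the product of the $P_t$-marginals of $X$ and $Z$ with respect to their joint law. It is bounded above and away from zero. Adjoin signs $U,J$, and let $\bar P$ have density
\[
1+\sigma UJ+\omega(X,Z)\{b(Z)U+c(X)J\}
\]
with respect to the product of $P_t$ and the uniform law on the signs. Under $\bar P$, the sign $U$ is uniform and independent of $X$, and $J$ is uniform and independent of $Z$. Treat $(X,U)$ as the regressor and $(Z,J)$ as the instrument, and call the operator $\bar\T$. Integration gives, for functions $\varphi(X)$ and $\chi(Z)$,
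\begin{equation}\label{eq:ops}
\bar\T\varphi=\T_t\varphi+\ip{c}{\varphi}_tJ,\qquad \bar\T^*\chi=\T_t^*\chi+\ip{b}{\chi}_tU,\qquad \bar\T U=\sigma J+b,\qquad\bar\T^*J=\sigma U+c .
\end{equation}
By the choice of $c$, the function $U$ is an exact eigenfunction:
\begin{equation}\label{eq:eigen}
\bar\T^*\bar\T U=\bar\sigma^2U,\qquad\bar\sigma^2=\sigma^2+\ip{b}{b}_t\ge\sigma^2 .
\end{equation}

Our intended solutions are
\[
\bar h=(\bar\T^*\bar\T)^k(w+tw')+\epsilon U,\qquad \bar q=(\bar\T\bar\T^*)^k(\tilde w+t\tilde w').
\]
For bounded $\varphi$ we have $\ip{c}{\varphi}_t=o(t)$ and $\ip{b}{\T_t\varphi}_t=-\sigma\ip{c}{\varphi}_t=o(t)$. Also $\ip{b}{\tilde w+t\tilde w'}_t=O(\rho t)=o(t)$, because $v\perp\tilde w$ under $P^\circ$. Conditional expectations contract the supremum norm, so repeated use of \eqref{eq:ops} gives
\[
\bar h=h_t+\epsilon U+o(t),\qquad\bar q=q_t+o(t).
\]
Combining this with \eqref{eq:defect}, $u=0$ and $\epsilon b=tv+O(t^2)$, we obtain
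\begin{equation}\label{eq:images}
\bar\T\bar h=r_t+\rho J+o(t),\qquad\bar\T^*\bar q=a_t+o(t).
\end{equation}

Under $\bar P$, the conditional mean of $Y$ given $(Z,J)$ is $r_t+o(t)$. The conditional mean of $A$ given $(X,U)$ is $a_t+\pi(X)U$, where $\pi=\E_t[\omega bA\mid X]=O(\rho)$. The remaining errors in the two equations are therefore
\[
D_Y=\bar\T\bar h-\E_{\bar P}[Y\mid Z,J]=\rho J+o(t),\qquad D_A=\bar\T^*\bar q-\E_{\bar P}[A\mid X,U]=-\pi U+o(t).
\]
Compute $\zeta_Y,\zeta_A$ under $P_t$ and set
\[
P_g=(1+\zeta_YD_Y+\zeta_AD_A)\bar P .
\]
For large $n$ this is a probability law. The tilt does not change the law of $(X,U,Z,J)$. It adds exactly $D_Y$ and $D_A$ to the conditional means of $Y$ and $A$ given these variables. Hence $\bar h$ and $\bar q$ solve the primal and dual equations under $P_g$ exactly.

Let $\nu_\sigma$ be the law of two uniform signs with correlation $\sigma$. The density of $P_g$ with respect to $P_t\otimes\nu_\sigma$ is
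\begin{equation}\label{eq:L}
\Big(1+\frac{\omega(bU+cJ)}{1+\sigma UJ}\Big)(1+\zeta_YD_Y+\zeta_AD_A)=1+L_1+L_2,\qquad L_1=O(\rho),\quad L_2=o(t),
\end{equation}
where $L_1$ is odd and $L_2$ is even under $(U,J)\mapsto(-U,-J)$. The bound on $L_2$ uses $\rho^2=o(t)$.

By \eqref{eq:images}, the parameter is $\theta(P_g)=\E_{\bar P}[(\bar\T\bar h)\bar q]=\ip{r_t}{q_t}_t+o(t)$. By \eqref{eq:defect} with $u=0$, we have $\ip{r_t}{q_t}_t=\E_t\psi(h_t,q_t;0,0)+O(t^2)$. Writing $\E_t[\,\cdot\,]=\E[(1+tg)\,\cdot\,]$ and applying \eqref{eq:bias} under $P^\circ$ gives
\begin{equation}\label{eq:theta}
\theta(P_g)=\theta_0+t\,\E[\psi_0g]+o(t).
\end{equation}

If $j=\{h,q\}$, then $v=0$. Use the same construction with $b=c=0$, $\epsilon=\rho=0$ and $\sigma=1/2$. Then \eqref{eq:L} and \eqref{eq:theta} hold with $L_1=0$.

If $j=\emptyset$, let $\beta=\max(\beta_h,\beta_q)$, $\sigma=2^{-l}\asymp(t\log n)^{1/(1+2\beta)}$, $\epsilon=\sigma^\beta$ and $\rho=\epsilon\sigma$. Use the single direction $g=0$ and the law
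\[
P_g=\{1+\rho(\zeta_YJ+\zeta_AU)\}\,(P^\circ\otimes\nu_\sigma).
\]
Now $\bar\T U=\sigma J$ and $\bar\T^*J=\sigma U$, and the solutions are $\bar h=h_0+\epsilon U$ and $\bar q=q_0+\epsilon J$. The density has the form $1+L_1$ with $L_1=O(\rho)$ odd, and $\theta(P_g)-\theta_0=\epsilon^2\sigma\asymp t\log n$.

\vspace{.5em}\noindent\textbf{Step 3: source conditions and iterates.}
For each $g$ and all large $n$, we have $\|b\|_\infty\le\sigma$ and $\|w+tw'\|_\infty\le\|w\|_\infty+1$. The operators $\bar\T,\bar\T^*$ then map $L_2$ into $L_\infty$ with norms bounded independently of $g$ and $n$. The constants in this step are likewise independent of $g$ and $n$.

Let $\beta'$ be the primal exponent of the model. Either $\epsilon=0$, or $\epsilon\le\sigma^{\beta'}\le\bar\sigma^{\beta'}$. By \eqref{eq:eigen} and $2k\ge\beta'$, the function $\bar h$ satisfies the source condition of order $\beta'$ with norm at most $\|w\|_\infty+2$. In particular, it is the minimum norm solution.

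Write $\bar h=K\varphi+\epsilon U$, where $K=\bar\T^*\bar\T$ and $\varphi$ is bounded. Let $\varrho(x)=\{\lambda/(x+\lambda)\}^s$ with $s\ge1$ and $\lambda\le1$. Then
\[
\bar h-\bar h^{(s)}_\lambda=K\varrho(K)\varphi+\epsilon\varrho(\bar\sigma^2)U .
\]
The first term is bounded, since $K$ maps $L_2$ into $L_\infty$. Its $L_2$ norm is at most $\lambda\|\varphi\|$, so its image under $\bar\T$ is $O(\lambda)$. The second term is bounded by $1$. Its image $\epsilon\varrho(\bar\sigma^2)(\sigma J+b)$ is bounded by $2\sigma\lambda/(\sigma^2+\lambda)\le\sqrt\lambda$. Thus the iterates are uniformly bounded and satisfy the supremum norm condition of Assumption~\ref{a:real}. The same arguments apply to $\bar q$ and to the core itself.

\vspace{.5em}\noindent\textbf{Step 4: hiding the perturbation.}
For $\xi:[0,1]\to\{-1,1\}$, define a law $P_{g,\xi}$ on the full sample space as follows. The vector $(W^\circ,\xi(S)U_l,\xi(S)J_l)$ has law $P_g$. It is independent of $S$ and the other pairs, which keep their joint law.

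The operator of $P_{g,\xi}$ acts on functions of $(X^\circ,\xi(S)U_l)$ as $\bar\T$, and its adjoint acts on functions of $(Z^\circ,\xi(S)J_l)$ as $\bar\T^*$. The conditional means of $Y$ and $A$ are those of $P_g$. So the solutions, the iterates, the bounds of Step 3 and the value of $\theta$ all carry over.

By \eqref{eq:L}, the density of $P_{g,\xi}$ with respect to $R_g$ is $L_\xi=1+\xi(S)L_1+L_2$. Under $R_g$, parity gives $\E L_1=\E[L_1L_2]=0$, and then $\E L_2=0$. Therefore
\[
\E_{R_g}[L_\xi L_{\xi'}]=1+\ip{\xi}{\xi'}\|L_1\|^2+\|L_2\|^2 .
\]
Let $\Xi$ be a finite set of sign functions and $\Pi_n=\{P_{g,\xi}:\xi\in\Xi\}$. For $\xi,\xi'$ independent and uniform on $\Xi$, the bound $n\|L_2\|^2=o(1)$ gives
\begin{equation}\label{eq:chi}
1+\chi^2(\overline\Pi_n,R_g^{\otimes n})\le e^{o(1)}\,\E\exp\{I_n\ip{\xi}{\xi'}\},\qquad I_n=n\|L_1\|^2 .
\end{equation}
Either $I_n=0$, or $I_n=O(n\rho^2)$ is at most $n^{\beta/(1+2\beta)}$ times a power of $\log n$. Let $p=\lfloor n^{1-2\alpha-\iota}\rfloor$ for a sufficiently small fixed $\iota>0$. We use one of two sets, each of size $2^p$.
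\begin{itemize}
\item In general, let $\Xi$ consist of $2^p$ mutually orthogonal sign functions. The expectation in \eqref{eq:chi} is at most $1+2^{-p}e^{I_n}$. This tends to $1$, since $\beta<\beta_*$ is equivalent to $\beta/(1+2\beta)<1-2\alpha$.
\item For the statement on convex classes, let $\Xi$ consist of all sign functions that are constant on each of $p$ equal subintervals. The expectation is $\cosh(I_n/p)^p\le\exp\{I_n^2/(2p)\}$. This tends to $1$, since $\beta<(1-2\alpha)/(4\alpha)$ is equivalent to $2\beta/(1+2\beta)<1-2\alpha$.
\end{itemize}
In both cases $\mathrm{TV}(\overline\Pi_n,R_g^{\otimes n})\to0$.

\vspace{.5em}\noindent\textbf{Step 5: the function classes.}
For each of the two models, choose a countable set of admissible directions that is dense in its space $\cS_j$. If $j=\emptyset$, use the single direction $0$. List all of them as $g_1,g_2,\dots$, each with the construction for its own model. Let $\mathcal P_n$ consist of $P^\star$ and the laws $P_{g_i,\xi}$ with $i\le M_n$ and $\xi\in\Xi$. Here $M_n\le\log n$ tends to infinity so slowly that the laws are well defined and Step 3 applies for all $i\le M_n$.

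Let $\cH$ consist of $0$ and, for each $P\in\mathcal P_n$, its primal solution $h_P$ and the iterates required by Assumption~\ref{a:real}. Let $\cF$ consist of all $\T_P(h_P-h)$ with $P\in\mathcal P_n$ and $h\in\cH$. Define $\cQ$ and $\cG$ dually. The laws in $\mathcal P_n$ are mutually absolutely continuous, so the choice of versions is immaterial. By Definition~\ref{def:core}(iv), we can add finitely many fixed bounded null functions of the core to $\cF$ and $\cG$ so that $V_{j,n}(P^\star)\le V_j(P^\star)+\kappa$ for all $j$. By Step 3, Assumptions~\ref{a:bound}--\ref{a:real} hold with a single $B$ for each law in its intended model, and for $P^\star$ in both.

These classes are finite, and $\log|\cD|=O(p)$. The supremum in Assumption~\ref{a:crit} is a maximum over $|\cD|$ bounded functions of norm at most $\delta_n$. By Bernstein's maximal inequality, its expectation is
\[
O\big(\delta_n\sqrt{p/n}+p/n\big)=o(\delta_n^2).
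\]

For the second choice of $\Xi$, replace each class by its convex hull. This preserves boundedness, and it preserves closedness because $h\mapsto\T_P(h_P-h)$ is affine. Since $S$ belongs to both $X$ and $Z$, each $\T_P$ and its adjoint act separately on the $p$ subintervals. On each subinterval, the operator, the solutions and the iterates depend on $P$ only through the index $i$ and one sign. Hence, on each subinterval, the functions in the four classes span a space whose dimension is at most a power of $\log n$. It follows that $\cD$ lies in a linear space of dimension $p'\le p(\log n)^{O(1)}=o(n\delta_n^2)$. By the Cauchy--Schwarz inequality in an orthonormal basis, the expectation in Assumption~\ref{a:crit} is at most $\delta_n\sqrt{p'/n}=o(\delta_n^2)$.

This proves part (b) of the proposition. With \eqref{eq:theta}, it also proves part (a) for every listed direction. For any other bounded $g\in\cS_j$, take listed directions $g_{i_n}\to g$ in $L_2$ for the same model. Let $i_n\le M_n$ change so slowly that the errors in \eqref{eq:theta} and Step 4 still vanish. The Hellinger distance between $R_{g_{i_n}}$ and $R_g$ is $O(t\|g_{i_n}-g\|)=o(n^{-1/2})$. So the total variation distance between their $n$-fold products tends to zero, which completes the proof. \qed

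\end{document}
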